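\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}

\title{Sharp Resolution Limits for Distance Transform Gradient Density Estimation from the Power Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be the distance transform of $K$ sites in the unit square. Gurumoorthy and Rangarajan showed that, for fixed sites, the power spectrum of $\exp(iS/\tau)$ recovers the orientation density of $\nabla S$ as $\tau\to0$. They proposed an FFT estimator whose cost does not depend on $K$. In this work, we determine how the accuracy depends on $K$. At angular resolution $1/\lambda$, the worst-case error has the exact order $\min\{1,\tau\lambda K,\tau\lambda^{3/2}K^{1/2}\}$. It follows that the worst error in a single bin has order $\min\{1,K\sqrt\tau\}$, and that the worst earth mover's error has order $(K\tau^2)^{1/3}$ for $\tau^{-1/2}\le K\le\tau^{-2}$. On $N$ pixels, with $N^{1/4}\le K\le N$, the FFT estimator at its best $\tau$ has worst-case earth mover's error of order $(K/N)^{1/3}$, whereas finite differences achieve $(K/N)^{1/2}$. The extremal point-sets are stacks of diffraction gratings. The results hold in every dimension $d\ge2$, with $1/(2d-1)$ in place of $1/3$.
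\end{abstract}

\section{Introduction}

Distance transforms turn a point-set into a scalar field, and histograms of gradient orientations are a standard descriptor of such fields \cite{DT}. Let $d\ge2$ and $\Omega=[0,1]^d$. For a nonempty set $Y=\{Y_k\}\subset\Omega$ of at most $K$ sites, the distance transform and its \emph{complex wave representation} (CWR) are
\[
S(x)\equiv\min_k|x-Y_k|,\qquad \phi(x)\equiv1_\Omega(x)\exp\left(\frac{iS(x)}{\tau}\right),\qquad x\in\R^d .
\]

Gurumoorthy and Rangarajan \cite{GR} proved for $d=2$ that the mass of the power spectrum of the CWR in an angular bin converges, as $\tau\to0$, to the probability that $\nabla S$ points into that bin. The limits are taken in order: the sites are fixed, then $\tau\to0$, and only then may the bin shrink. They propose computing the density from $N$ samples of $S$ by one FFT, and point out that this costs $O(N\log N)$ even when $K$ is comparable to $N$. (Their theorem is stated after trimming each Voronoi cell. We study the untrimmed wave, which is the one their algorithm transforms.)

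The convergence theorem has counterparts for smooth phases in one dimension \cite{GRB} and in any dimension \cite{GRC}. Qualitative convergence is also familiar from the classical limit of WKB states \cite{LP,We}, including states with Lipschitz phases \cite{PZ}. The closest quantitative result that we know is \cite{GR2}, which gives an $O(1/N)$ error for a fixed smooth function of one variable and a fixed bin. None of these results is uniform in the point-set. Uniformity matters because $\tau$ cannot be taken much below the pixel size without aliasing, while $K$ is large for a sampled shape. We therefore ask how many sites and how fine a histogram a given $\tau$ can support.

\section{Main Contribution}

Define the scaled Fourier transform and the power spectrum by
\[
F_\tau(\xi)\equiv(2\pi\tau)^{-d/2}\int\phi(x)e^{-ix\cdot\xi/\tau}dx,\qquad d\mu_\tau\equiv|F_\tau(\xi)|^2d\xi .
\]
The estimator $\nu_\tau$ is the image of $\mu_\tau$ under $\xi\mapsto\xi/|\xi|$. The target $\nu$ is the image of Lebesgue measure on $\Omega$ under $\nabla S$. Both are probability measures on the unit sphere.

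For $\lambda\ge1$, let $\G_\lambda$ consist of the real $C^2$ functions $g$ on $\R^d$ with $\|D^jg\|_\infty\le\lambda^j$ for $j=0,1,2$. The worst-case error at resolution $1/\lambda$ is
\[
E(K,\lambda,\tau)\equiv\sup_{|Y|\le K}\ \sup_{g\in\G_\lambda}\left|\int g\,d(\nu_\tau-\nu)\right| .
\]
A signed sum of smooth bins of width $1/\lambda$ with bounded overlap is a bounded multiple of an element of $\G_\lambda$. Hence $E$ controls the error summed over all bins of such a histogram. We allow any real $K\ge1$ and put
\begin{equation}\label{eq:kappa}
\kappa=\kappa(K,\lambda)\equiv K^{1/d}\min(K,\lambda)^{1-1/d},\qquad \E_\lambda\equiv\tau\lambda\kappa .
\end{equation}
Throughout, $c$ and $C$ are positive constants depending only on $d$, and $\asymp$ means equality up to such constants.

Our principal result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:main}
E(K,\lambda,\tau)\asymp\min\{1,\E_\lambda\}=\min\left\{1,\ \tau\lambda K,\ \tau\lambda^{2-1/d}K^{1/d}\right\}
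\end{equation}
for all $\lambda\ge1$, once $K$ and $1/\tau$ exceed constants depending on $d$. No logarithm is lost. Thus the ordered limits of \cite{GR} can be replaced by a joint limit, uniform over point-sets, exactly when $\E_\lambda\to0$. Section~\ref{sec:cons} derives the sharp errors for a single bin, for the earth mover's distance and for the FFT algorithm.

\subsection{Motivation from diffraction}

Place sites in the plane at spacing $a$ along parallel rows that are $1/M$ apart, so that $K\approx M/a$. The Voronoi cells are thin strips, and most gradients lie in fans of angular width about $aM$. The wave is periodic along the rows, so its spectrum consists of diffraction orders $2\pi\tau/a$ apart. When $a^2M\approx\tau$, a whole fan fits between neighboring orders and the spectrum cannot reproduce it. The rows are then about one Talbot length \cite{Ra} apart, and the unresolved angle is $aM\approx(K\tau^2)^{1/3}$. Equation~\eqref{eq:main} says that no arrangement of sites is worse.

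\section{The Oscillation of the Distance Transform Gradient}

In this section and the next, $\Omega$ may be any box $[0,L]\times[0,1]^{d-1}$ with $0<L\le1$ that contains $Y$. The definitions are unchanged, so $\mu_\tau$, $\nu_\tau$ and $\nu$ have mass $L$. We need this generality once, in the lower bound.

Fix a radius $0<r_0\le\sqrt d$. Define the truncated Voronoi cell and its singular set by
\[
\D_k\equiv\{x\in\Omega:\ |x-Y_k|=S(x)\le r_0\},\qquad Z_k\equiv\partial\D_k\cup\{Y_k\}.
\]
The sets $\D_k$ are convex, and they partition $\Omega\cap\{S\le r_0\}$ up to a null set. Write $[A]_t$ for the $t$-neighborhood of a set $A$. Let $O_r(x)$ be the diameter of the set of values that $\nabla S$ takes in the open ball $B(x,r)$.

\begin{lemma}\label{lem:osc}
The following bounds hold.
\begin{enumerate}
\item[(a)] The volume of $[Z_k]_t$ is at most $Ctr_0^{d-1}$ for $0<t\le r_0$.
\item[(b)] $\int_{\Omega\cap\{S\ge r_0\}}O_r\,dx\le Cr/r_0$ for $0<2r\le r_0$.
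\item[(c)] $\int_\Omega O_r\,dx\le CrK^{1/d}$ for all $r>0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:osc}. Part (b), which does not involve $K$, comes from the classical semiconcavity of distance functions \cite{CS}. It is a variant of an estimate for convex functions due to Carlier, Delalande and M\'erigot \cite[Corollary 2.2]{CDM}.

\section{An Error Bound for All Point-Sets}

Let $\B_\lambda$ consist of the band-limited functions
\begin{equation}\label{eq:band}
f(\xi)=\int e^{iy\cdot\xi}d\sigma(y),\qquad \|f\|_\infty\le1,
\end{equation}
where $\sigma$ is a finite complex measure supported in $\{|y|\le\lambda\}$. Its total variation may be arbitrarily large.

\begin{theorem}\label{thm:upper}
Let $|Y|\le K$, $\tau>0$ and $\lambda\ge1$.
\begin{enumerate}
\item[(a)] If $f\in\B_\lambda$, or if $f\in\G_\lambda$ has compact support, then $\left|\int f\,d(\mu_\tau-\nu)\right|\le C\E_\lambda$.
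\item[(b)] If $g\in\G_\lambda$, then $\left|\int g\,d(\nu_\tau-\nu)\right|\le C\E_\lambda$.
\end{enumerate}
\end{theorem}

\subsection{An Intuitive View of Theorem~\ref{thm:upper}}

A test function of bandwidth $\lambda$ only compares values of $\phi$ at points within $R=\tau\lambda$ of each other. On a single cone, the resulting error is almost a divergence. A truncated cell therefore costs only the volume $Rr_0^{d-1}$ of its boundary layer. Beyond distance $r_0$ from the sites we ignore the cells and approximate $\phi$ locally by plane waves, at total cost $\lambda R/r_0$. Balancing $KRr_0^{d-1}$ against $\lambda R/r_0$ gives $\E_\lambda$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $f\in\B_\lambda$ and $R=\tau\lambda$. For $s>0$ define
\[
T_su(x)\equiv\int u(x+sy)\,d\sigma(y).
\]
This is the Fourier multiplier with symbol $f(s\,\cdot)$, so it is a contraction on $L^2(\R^d)$. Plancherel's theorem gives
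\begin{equation}\label{eq:auto}
\int e^{iy\cdot\xi}d\mu_\tau(\xi)=\int\phi(x+\tau y)\overline{\phi(x)}\,dx .
\end{equation}
Consequently,
\[
\int f\,d(\mu_\tau-\nu)=\int_\Omega\zeta\,dx,\qquad \zeta\equiv\bar\phi\,T_\tau\phi-1_\Omega f(\nabla S).
\]

\subsection*{Localizing the error}

Let $\langle u\rangle_{x,r}$ denote the mean of $|u|$ over $B(x,r)$. By Fubini's theorem,
\begin{equation}\label{eq:avg}
\int_A|u|\,dx\le\int_{[A]_r}\langle u\rangle_{x,r}\,dx .
\end{equation}
For a function $v$, write $[T_s,v]u=T_s(vu)-vT_su$.

\begin{lemma}\label{lem:local}
Let $r\ge s\lambda$.
\begin{enumerate}
\item[(a)] $\langle T_su\rangle_{x,r}\le C\sup_{B(x,2r)}|u|$.
\item[(b)] If $|u|\le1$, then $\langle[T_s,v]u\rangle_{x,r}\le C\sup_{B(x,2r)}|v-v(x)|$.
\item[(c)] $\langle\zeta\rangle_{x,R}\le C$ for all $x$, and $\langle\zeta\rangle_{x,R}\le C\lambda O_{2R}(x)$ if $B(x,2R)\subset\Omega$.
\end{enumerate}
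\end{lemma}

The proof is in Appendix~\ref{app:local}.

\subsection*{Splitting the domain into near and far regions}

Choose $r_0=(\lambda/K)^{1/d}$ if $K>\lambda$, and $r_0=\sqrt d$ otherwise. In both cases $Kr_0^{d-1}\le C\kappa$ and $r_0\kappa\ge1$. If $6R>r_0$, then $\E_\lambda\ge1/6$ and the bound is trivial. Assume $6R\le r_0$, and define the Lipschitz cutoffs
\[
\chi_k(x)\equiv1_{\D_k}(x)\min\left\{1,\left(\frac{\operatorname{dist}(x,Z_k)}{R}-4\right)_+\right\}.
\]

\begin{lemma}[Cone Lemma]\label{lem:cone}
For every $k$, we have $\left|\int\chi_k\zeta\,dx\right|\le CRr_0^{d-1}$.
\end{lemma}

The proof, which differentiates with respect to the wavelength, is in Appendix~\ref{app:cone}. By \eqref{eq:avg} and Lemmas~\ref{lem:local}(c) and \ref{lem:osc}(a),
\[
\int_{\D_k}(1-\chi_k)|\zeta|\,dx\le C\,\bigl|[Z_k]_{6R}\bigr|\le CRr_0^{d-1}.
\]
The near region $\bigcup_k\D_k$ thus contributes at most $CKRr_0^{d-1}\le C\E_\lambda$.

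The far region $\Omega\cap\{S>r_0\}$ is empty if $K\le\lambda$. Otherwise we apply \eqref{eq:avg} to it with $r=R$. Centers within $2R$ of $\partial\Omega$ contribute at most $CR$. Every other center $x$ satisfies $B(x,2R)\subset\Omega$ and $S(x)\ge2r_0/3\ge4R$. Lemma~\ref{lem:local}(c) and Lemma~\ref{lem:osc}(b), the latter with radius $2r_0/3$, give
\[
\int_{\Omega\cap\{S>r_0\}}|\zeta|\,dx\le CR+\frac{C\lambda R}{r_0}\le C\E_\lambda,
\]
since $\lambda/r_0=\kappa$. This proves (a) for $f\in\B_\lambda$.

\subsection*{Passing to smooth functions of the orientation}

Let $f\in\G_\lambda$ have compact support. Fix an even Schwartz function $\psi$ with integral one and Fourier transform supported in the unit ball. Let $f_j$ be the convolution of $f$ with $(2^j\lambda)^d\psi(2^j\lambda\,\cdot)$. Taylor's formula gives $\|f-f_j\|_\infty\le C4^{-j}$. Hence
\[
f_0\in C\B_\lambda,\qquad f_j-f_{j-1}\in C4^{-j}\B_{2^j\lambda}\quad(j\ge1).
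\]
Since $\E_{2^j\lambda}\le2^{j(2-1/d)}\E_\lambda$, summing over $j$ completes (a).

For $0<\delta\le1/2$, choose a smooth radial cutoff $\eta_\delta\in C\G_{1/\delta}$ with values in $[0,1]$, equal to one on the unit sphere and supported in $\{||\xi|-1|\le\delta\}$. As $\mu_\tau$ and $\nu$ have equal mass, (a) gives
\begin{equation}\label{eq:circle}
\int(1-\eta_\delta)\,d\mu_\tau=\int\eta_\delta\,d(\nu-\mu_\tau)\le C\E_{1/\delta}.
\end{equation}
Given $g\in\G_\lambda$, apply (a) to $\eta_{1/2}(\xi)g(\xi/|\xi|)\in C\G_\lambda$ and bound the remainder by \eqref{eq:circle}. Since $\E_2\le4\E_\lambda$, this proves (b). \qed

\section{Rows of Sites as Diffraction Gratings}

We now show that Theorem~\ref{thm:upper} cannot be improved in any range of the parameters.

\begin{theorem}[Resolution Theorem]\label{thm:main}
There is a constant $K_0=K_0(d)$ such that, for all $K\ge K_0$, $0<\tau\le K_0^{-2}$ and $\lambda\ge1$,
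\[
c\min\{1,\E_\lambda\}\le E(K,\lambda,\tau)\le C\min\{1,\E_\lambda\}.
\]
\end{theorem}

\subsection{An Intuitive View of Theorem~\ref{thm:main}}

By \eqref{eq:auto}, testing the spectrum against $\cos(\lambda\xi_1)$ replaces $\partial_1S$ by its moving average over a window of length $\tau\lambda$. Along a row of sites, $\partial_1S$ is a sawtooth, and the average cuts off its teeth. For a suitable spacing, every period contributes an error of order $\tau\lambda$, always with the same sign. A budget of $K$ sites allows about $\kappa$ periods. The proof must also control the ends of the rows and the projection onto the sphere.

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound follows from Theorem~\ref{thm:upper} and $E\le2$. For the lower bound, it suffices to treat the case
\begin{equation}\label{eq:regime}
\min(K,\lambda)\ge K_0,\qquad \E_\lambda\le1 .
\end{equation}
Indeed, $K_0^{-2}\G_{K_0}\subset\G_\lambda$, which reduces $\lambda<K_0$ to $\lambda=K_0$. If $\E_\lambda>1$, decrease $K$ and $\lambda$ continuously within $[K_0,\infty)$ until $\E_\lambda=1$. This is possible because $\tau K_0^2\le1$, and it does not increase $E$.

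From now on we assume \eqref{eq:regime}. The constants below are independent of $K_0\ge4$, which is chosen last. Table~\ref{tab} collects the notation.

\begin{table}[ht]
\centering
\caption{Symbols used in the lower bound}\label{tab}
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\ \hline\hline
$1/M$ & Distance between neighboring rows.\\ \hline
$a$, $m$ & Spacing of the sites in a row, and number of periods in a row.\\ \hline
$t$, $\Lambda$ & Test frequency, and half-width of its range around $\lambda$.\\ \hline
$z$, $b$ & Window length $z=\tau t$, and remainder $b=a-z$ of a period.\\ \hline
$\varrho$ & Norm of a uniform random point of $[-\frac12,\frac12]^{d-1}$.\\ \hline
\end{tabular}
\end{table}

\subsection*{The error from one period}

\begin{lemma}\label{lem:period}
There are constants $A_0>\epsilon_0>0$ and $\gamma>0$, depending only on $d$, with the following property. Let $M,a,t,\tau>0$, $z=\tau t$ and $b=a-z$ satisfy
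\[
aM\le\epsilon_0,\qquad |tbM/2-A_0|\le\epsilon_0 .
\]
Let $u$ be the $a$-periodic function that equals $\sqrt{x^2+\varrho^2/M^2}$ for $|x|\le a/2$. Then
\[
Q\equiv\mathbb E_\varrho\int_0^a\left[\cos\frac{u(x+z/2)-u(x-z/2)}{\tau}-\cos\bigl(tu'(x)\bigr)\right]dx\ \ge\ \gamma z .
\]
\end{lemma}

The proof is in Appendix~\ref{app:period}. The hypotheses force $z<a$ but leave the ratio $z/b$ free, so one construction covers all regimes.

\subsection*{Constructing the point-set}

Put $M_0=(K/\min(K,\lambda))^{1/d}\ge1$, so that $\kappa=M_0\min(K,\lambda)$ and $\kappa M_0^{d-1}=K$. With $c_1=2^{-d}/(1+2A_0)$, define
\[
M\equiv\lceil M_0\rceil,\qquad m\equiv\lfloor c_1\kappa\rfloor,\qquad a\equiv\tau\lambda+\frac{2A_0}{\lambda M}.
\]
For large $K_0$ we have $m\ge c_1\kappa/2\ge c_1K_0/2\ge1$. From \eqref{eq:regime},
\begin{equation}\label{eq:sizes}
ma\le c_1(1+2A_0)\le\frac14,\qquad \tau\lambda M\le\frac M\kappa\le\frac2{K_0},\qquad aM\le\frac{2+2A_0}{K_0}.
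\end{equation}
Divide $[0,1]^{d-1}$ into $M^{d-1}$ equal cubes, let $Y'$ be the set of their centers, and take
\[
Y\equiv\{\tfrac14+ja:\ 0\le j\le m\}\times Y' .
\]
Then $|Y|\le2c_1\kappa(2M_0)^{d-1}\le K$. If $x'$ is uniform in $[0,1]^{d-1}$, its distance to $Y'$ has the law of $\varrho/M$.

\subsection*{Summing over the periods}

With $c_2=\epsilon_0/(2A_0+2)<1/2$, define
\begin{equation}\label{eq:Lambda}
\Lambda\equiv c_2\min\left\{\lambda,\frac1{\tau\lambda M}\right\}\ge\frac{c_2K_0}2 .
\end{equation}
Let $|t-\lambda|\le\Lambda$, $z=\tau t$ and $b=a-z$. Then
\[
\left|\frac{tbM}2-A_0\right|=\left|\frac{A_0(t-\lambda)}\lambda+\frac{\tau tM(\lambda-t)}2\right|\le(A_0+1)c_2\le\epsilon_0 .
\]
Together with \eqref{eq:sizes}, this shows that Lemma~\ref{lem:period} applies when $K_0$ is large. By \eqref{eq:auto}, the quantity $I(t)\equiv\int\cos(t\xi_1)\,d(\mu_\tau-\nu)$ equals
\[
\int_{[0,1]^{d-1}}\left[\int_{z/2}^{1-z/2}\cos\frac{S(x+\frac z2e_1)-S(x-\frac z2e_1)}\tau\,dx_1-\int_0^1\cos(t\,\partial_1S)\,dx_1\right]dx' .
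\]
Since $z<a$, the range $\frac14\le x_1\le\frac14+ma$ contributes exactly $mQ\ge\gamma mz$.

To the left of this range, the integrands involve only the sites with $j=0$. To the right, they involve only those with $j=m$. Translate the right part by $-ma\,e_1$. The two parts then add up to exactly the quantity $I(t)$ for the sites $\{\frac14\}\times Y'$ in the box $[0,1-ma]\times[0,1]^{d-1}$. That configuration has at most $K/m$ sites, and $\cos(t\xi_1)\in\B_t$. By Theorem~\ref{thm:upper}(a), its contribution is in absolute value at most $Cz\,\kappa(K/m,t)\le Czm^{-1/d}\kappa$. For large $K_0$ we conclude that
\begin{equation}\label{eq:I}
I(t)\ge z\left(\gamma m-Cm^{-1/d}\kappa\right)\ge c\,\E_\lambda\qquad\text{whenever }|t-\lambda|\le\Lambda .
\end{equation}

\subsection*{Projecting onto the sphere}

Fix a smooth even probability density $w$ supported in $[-1,1]$, and let $W(v)=\int\cos(sv)w(s)\,ds$. Our test function is $f(\xi)=G(\xi_1)$, where
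\begin{equation}\label{eq:G}
G(v)\equiv\int\cos\bigl((\lambda+\Lambda s)v\bigr)w(s)\,ds=\cos(\lambda v)\,W(\Lambda v).
\end{equation}
Then $f\in4\G_\lambda$, and \eqref{eq:I} gives $\int f\,d(\mu_\tau-\nu)\ge c\,\E_\lambda$.

\begin{lemma}\label{lem:proj}
If $1\le\Lambda\le\lambda$ and $\lambda\ge4$, then $\left|\int f\,d(\mu_\tau-\nu_\tau)\right|\le C\Lambda^{-1/2}\E_\lambda$.
\end{lemma}

The proof is in Appendix~\ref{app:proj}. By \eqref{eq:Lambda}, a sufficiently large $K_0$ gives
\begin{equation}\label{eq:lower}
\int f\,d(\nu_\tau-\nu)\ge c\,\E_\lambda,
\end{equation}
which proves Theorem~\ref{thm:main}. \qed

\section{Consequences of the Resolution Theorem}\label{sec:cons}

We first consider a single bin with sharp edges, as in \cite{GR}. A bin is a spherical cap, which for $d=2$ is an arc.

\begin{corollary}\label{cor:bin}
For $K\ge K_0$ and $\tau\le K_0^{-2}$,
\[
\sup_{|Y|\le K}\ \sup_{\text{caps }A}|\nu_\tau(A)-\nu(A)|\asymp\min\{1,K\sqrt\tau\}.
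\]
\end{corollary}

\begin{proof}
Take $\lambda=\tau^{-1/2}$. Polar coordinates about each site show that $\nu$ has density at most $CK$ on the sphere. By mollification, choose $g\in C\G_\lambda$ with $1_A\le g\le1_{[A]_{2/\lambda}}$. Theorem~\ref{thm:upper} gives
\[
\nu_\tau(A)-\nu(A)\le C\tau\lambda K+CK/\lambda\le CK\sqrt\tau .
\]
The complementary cap gives the same bound with the opposite sign.

For the lower bound we may assume $K\le\lambda$, by monotonicity in $K$. Then \eqref{eq:regime} holds with $\E_\lambda=K\sqrt\tau$, $M=1$ and $\Lambda=c_2\lambda$. Since $W$ is a Schwartz function, \eqref{eq:G} gives $\int|G'|\le C$. On the sphere,
\[
f(\xi)=G(-1)+\int_{-1}^1G'(v)1_{\{\xi_1\ge v\}}\,dv .
\]
By \eqref{eq:lower}, one of the caps $\{\xi_1\ge v\}$ has error at least $cK\sqrt\tau$.
\end{proof}

Next let $W_1$ be the earth mover's distance for the Euclidean metric. By Kantorovich duality, $W_1(\nu_\tau,\nu)$ is the supremum of $\int g\,d(\nu_\tau-\nu)$ over $1$-Lipschitz functions $g$.

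\begin{corollary}\label{cor:W}
For $\tau\le K_0^{-2}$ and $\tau^{-1/2}\le K\le\tau^{-d}$,
\[
\sup_{|Y|\le K}W_1(\nu_\tau,\nu)\asymp(K\tau^d)^{1/(2d-1)} .
\]
\end{corollary}

\begin{proof}
Put $\lambda_*=(K\tau^d)^{-1/(2d-1)}$. The hypotheses on $K$ say that $1\le\lambda_*\le K$, so $\E_{\lambda_*}=1$. Elements of $\G_{\lambda_*}$ are $\lambda_*$-Lipschitz, and Theorem~\ref{thm:main} gives the lower bound $c/\lambda_*$.

Conversely, let $g$ be $1$-Lipschitz on the sphere. After subtracting a constant, extend it to a $1$-Lipschitz function on $\R^d$ bounded by $2$. Its mollifications $g_j$ at scales $2^{-j}$ converge uniformly to $g$, with $g_0\in C\G_1$ and $g_j-g_{j-1}\in C2^{-j}\G_{2^j}$. Since $2-1/d>1$, Theorem~\ref{thm:upper} yields
\begin{equation}\label{eq:sum}
W_1(\nu_\tau,\nu)\le C\sum_{j\ge0}2^{-j}\min\{1,\E_{2^j}\}\le C\sum_{j\ge0}2^{-j}\min\left\{1,(2^j/\lambda_*)^{2-1/d}\right\}\le\frac C{\lambda_*}.
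\end{equation}
This is the upper bound.
\end{proof}

We turn to the algorithm of \cite{GR}. Let $n\ge2$ be a power of two, $N=n^d$, and let $\X$ be the set of centers of the $N$ pixels of side $1/n$ in $\Omega$. Define
\[
\hat\phi_\ell\equiv\frac1N\sum_{x\in\X}\phi(x)e^{-2\pi i\ell\cdot x},\qquad \nu_\tau^N\equiv\sum_\ell|\hat\phi_\ell|^2\delta_{\ell/|\ell|},\qquad \ell\in\Z^d\cap[-\tfrac n2,\tfrac n2)^d .
\]
The frequency $\ell=0$ is assigned the direction $e_d$. For comparison, let $\nu^{\rm FD}$ be the empirical distribution over $\X$ of the normalized one-sided finite difference gradient of $S$. A zero vector is again assigned the direction $e_d$.

\begin{theorem}\label{thm:fft}
Let $N^{1/(2d)}\le K\le N$.
\begin{enumerate}
\item[(a)] There is a set $Y$ with $|Y|\le K$ such that
\[
W_1(\nu_\tau^N,\nu)\ge c\,(K/N)^{1/(2d-1)}\qquad\text{for every }\tau>0 .
\]
The same bound holds for every probability measure obtained by replacing $e^{iS/\tau}$ with another function of $S$, multiplying the terms $|\hat\phi_\ell|^2$ by nonnegative weights, or averaging several such estimators.
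\item[(b)] For $\tau=1/n$ and all $|Y|\le K$, we have $W_1(\nu_\tau^N,\nu)\le C(K/N)^{1/(2d-1)}$.
\item[(c)] For all $|Y|\le K$, we have $W_1(\nu^{\rm FD},\nu)\le C(K/N)^{1/d}$.
\end{enumerate}
\end{theorem}

Part (b) needs a bound on the effect of sampling, which is proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
Let $\tau=1/n$ and $\mu^N\equiv\sum_\ell|\hat\phi_\ell|^2\delta_{2\pi\ell/n}$. If $f\in\B_\lambda$ and the measure $\sigma$ in \eqref{eq:band} is supported in $\Z^d$, then $\left|\int f\,d(\mu^N-\mu_\tau)\right|\le C\tau\lambda K^{1/d}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fft}]
(a) The number $q_*=(N/K)^{1/(2d-1)}$ lies in $[1,\sqrt n]$. Let $q$ be the power of two with $q_*\le q<2q_*$. Then $q^2\le2n$ and $q$ divides $n$. Put $M=\lceil n/q^2\rceil$, so that $q^2/(2n)\le1/M\le q^2/n$. Tile $\Omega$ by boxes with first side $q/n$ and all other sides $1/M$, and let $Y$ be the set of their centers. If $q^2\le n$, then $|Y|=N/q^{2d-1}\le K$. Otherwise $|Y|=n/q\le\sqrt n\le K$.

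The samples of any function of $S$ are invariant under the cyclic shift by $q$ pixels in the first coordinate. Their discrete Fourier coefficients therefore vanish unless $n/q$ divides $\ell_1$. Since $|\ell|\le n\sqrt d/2$, every estimator in (a) is supported on the unit vectors $\xi$ with
\begin{equation}\label{eq:gap}
\xi_1=0\qquad\text{or}\qquad|\xi_1|\ge\frac2{q\sqrt d}.
\end{equation}
Let $v$ be the displacement of a uniform point of $\Omega$ from its nearest site. With probability $1/(16\sqrt d)$,
\[
\frac q{16n\sqrt d}\le|v_1|\le\frac q{8n\sqrt d}\qquad\text{and}\qquad|v_2|\ge\frac1{4M}.
\]
On this event $q^2/(8n)\le|v|\le q^2\sqrt d/(2n)$, and so $|\partial_1S|=|v_1|/|v|$ lies between $1/(8dq)$ and $1/(q\sqrt d)$. This mass must travel at least $1/(8dq)$ to reach the set \eqref{eq:gap}. Hence $W_1\ge c/q$.

(b) By Lemma~\ref{lem:sample} and Theorem~\ref{thm:upper}(a), $\left|\int f\,d(\mu^N-\nu)\right|\le C\E_\lambda$ for all $2\pi$-periodic trigonometric polynomials $f\in\B_\lambda$. Replacing a function supported in $\{|\xi|\le3/2\}$ by its $2\pi$-periodization changes neither its derivative bounds nor its integrals against $\mu^N$ and $\nu$. The convolutions $f_j$ in the last step of the proof of Theorem~\ref{thm:upper} then become trigonometric polynomials. That step gives $\left|\int g\,d(\nu_\tau^N-\nu)\right|\le C\E_\lambda$ for $g\in\G_\lambda$, and the summation \eqref{eq:sum} gives (b).

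(c) If $x'$ lies in the pixel of $x\in\X$ and $\nabla S(x')$ exists, the finite difference gradient at $x$ is within $\sqrt d\,O_{2\sqrt d/n}(x')$ of the unit vector $\nabla S(x')$. Normalization at most doubles this distance. Couple $x'$ with $x$ and apply Lemma~\ref{lem:osc}(c).
\end{proof}

\section{Significance of the Results and Concluding Remarks}

In the plane, the power spectrum has two distinct capacities. It estimates every sharp bin uniformly over point-sets exactly when $K=o(\tau^{-1/2})$. It remains uniformly consistent in the earth mover's distance exactly when $K=o(\tau^{-2})$. Between these thresholds, its angular resolution is $(K\tau^2)^{1/3}$.

\subsection{Limitations of the FFT estimator}

When $K$ is comparable to $N$, the FFT estimator keeps its running time, but its worst-case error is bounded away from zero. For $N^{1/4}\le K=o(N)$ in the plane, its worst-case rate is strictly slower than that of finite differences, which take only $O(N)$ time. At $K=\sqrt N$, for example, its error has order $N^{-1/6}$, against $O(N^{-1/4})$. Tuning $\tau$, changing the nonlinearity and reweighting frequencies do not close this gap.

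The loss comes from long, thin cells. If every point of $\Omega$ is within $O(K^{-1/d})$ of a site, we may take $r_0$ to be that distance in the proof of Theorem~\ref{thm:upper}. The far region is then empty, and the bound improves to $O(\tau\lambda K^{1/d})$.

\subsection{Remaining questions}

For $K_0\le K\le\tau^{-1/2}$, Theorem~\ref{thm:main} at $\lambda=K$ and the first sum in \eqref{eq:sum} place the worst earth mover's error between $cK\tau$ and $CK\tau\log(2/(K^2\tau))$. We have not determined its exact order in this range. Also, our lower bounds concern estimators that read frequencies as gradient directions. They do not rule out a more elaborate decoding of the power spectrum, and it would be interesting to know how much one can gain.

\appendix

\section{Proof of Lemma~\ref{lem:osc}}\label{app:osc}

(a) At levels in $(-t,t)$, the level sets of the signed distance to $\partial\D_k$ bound convex subsets of a ball of radius $2r_0$. Surface area is monotone under inclusion of convex sets, so each has area at most $Cr_0^{d-1}$. Apply the coarea formula, and add the volume $Ct^d$ of the ball about $Y_k$.

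(b) Let $\beta(t)=t^2/r_0+r_0/4$ for $0\le t\le r_0/2$, and $\beta(t)=t$ for $t\ge r_0/2$. The function $\beta(|x|)$ is $C^1$ and $1$-Lipschitz, with Hessian at most $2/r_0$ times the identity. As $\beta$ is increasing,
\[
v(x)\equiv\frac{|x|^2}{r_0}-\beta(S(x))=\max_k\left\{\frac{|x|^2}{r_0}-\beta(|x-Y_k|)\right\}
\]
is convex. Put $h=2r\sqrt d$ and
\[
V(x)\equiv\sum_{j=1}^d\left[v(x+he_j)-2v(x)+v(x-he_j)\right]\ge0 .
\]
If $v$ is differentiable at $x$, the function $y\mapsto v(x+y)-v(x)-\nabla v(x)\cdot y$ is convex and nonnegative. It is at most $V(x)$ at the points $\pm he_j$, hence on their convex hull, which contains $B(0,2r)$. Its gradient is therefore bounded by $V(x)/r$ on $B(0,r)$. If also $S(x)\ge r_0$, then $\beta(S)=S$ on $B(x,r)$, and
\[
O_r(x)\le\frac{4r}{r_0}+\frac{2V(x)}r .
\]
The second difference with step $h$ of a $1$-Lipschitz function of one variable has integral at most $2h^2$ in absolute value over any interval. Indeed, it telescopes to two integrals of first differences over intervals of length $h$. Thus $\int_\Omega V\le d(2h^2/r_0+2h^2)\le Cr^2/r_0$, which proves (b).

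(c) Take $r_0=K^{-1/d}$. Since $O_r\le2$, we may assume $2r\le r_0$. By (b), the region $\{S\ge r_0\}$ contributes at most $Cr/r_0$. On $\D_k\setminus[Z_k]_{2r}$ we have $O_r(x)\le Cr/|x-Y_k|$. With (a), this gives $\int_{\D_k}O_r\le Crr_0^{d-1}$. Summing over $k$ proves (c). \qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

On $B(x,r)$ we have $T_su=T_s(u1_{B(x,2r)})$. The Cauchy--Schwarz inequality and the $L^2$ contraction property give (a). Part (b) follows by applying (a) to both terms of
\[
[T_s,v]u=T_s\bigl((v-v(x))u\bigr)-(v-v(x))T_su .
\]
The first claim of (c) also follows from (a).

For the second claim, let $p$ be a value of $\nabla S$ in $B(x,2R)$, and let $u(x')=\phi(x)e^{ip\cdot(x'-x)/\tau}$. Then $T_\tau u=f(p)u$. On $B(x,2R)$ we have $|\phi-u|\le2\lambda O_{2R}(x)$ and
\[
\zeta=\bar\phi\,T_\tau(\phi-u)+f(p)(\bar\phi u-1)+\bigl(f(p)-f(\nabla S)\bigr).
\]
The first term is controlled by (a), and the second pointwise. For the third we use Bernstein's inequality \cite{Bo}: a function on $\R$ that is bounded by one and has spectrum in $[-\lambda,\lambda]$ is $\lambda$-Lipschitz. Applied along lines, it gives $|f(p)-f(\nabla S)|\le\lambda O_{2R}(x)$. \qed

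\section{Proof of Lemma~\ref{lem:cone}}\label{app:cone}

Translate so that $Y_k=0$, and write $\chi=\chi_k$ and $\theta(x)=x/|x|$. For $x\in\operatorname{supp}\chi$, $|y|\le\lambda$ and $0<s\le\tau$, the point $x'=x+sy$ lies in $\D_k$ and satisfies $|x'|\ge3R$. Define
\[
\Phi_s(x,y)\equiv\frac{|x'|-|x|}s,\qquad \Gamma(s)\equiv\iint\chi(x)e^{i\Phi_s(x,y)}dx\,d\sigma(y).
\]
Since $\Phi_s\to\theta(x)\cdot y$ as $s\to0$, we have $\int\chi\zeta\,dx=\Gamma(\tau)-\Gamma(0+)$.

Direct differentiation gives $\nabla_x\Phi_s=(\theta(x')-\theta(x))/s$ and
\[
\partial_s\Phi_s=\frac{|x|}{s^2}\bigl(1-\theta(x)\cdot\theta(x')\bigr)=\mathbf w_s\cdot\nabla_x\Phi_s,\qquad \mathbf w_s\equiv\frac{|x|}{2s}\bigl(\theta(x')-\theta(x)\bigr).
\]
Integrating by parts in $x$, we get $\Gamma'(s)=-\iint\nabla_x\cdot(\chi\mathbf w_s)\,e^{i\Phi_s}dx\,d\sigma(y)$, where
\[
2s\,\nabla_x\cdot(\chi\mathbf w_s)=\bigl(|x|\nabla\chi+\chi\theta(x)\bigr)\cdot\bigl(\theta(x')-\theta(x)\bigr)+(d-1)\chi|x|\left(\frac1{|x'|}-\frac1{|x|}\right).
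\]
Let $u_s(x)=e^{i|x|/s}$. For any function $v$,
\[
\int\bigl(v(x')-v(x)\bigr)e^{i\Phi_s}d\sigma(y)=\overline{u_s(x)}\,[T_s,v]u_s(x).
\]
Therefore
\[
|\Gamma'(s)|\le\frac Cs\int\Bigl\{(|x||\nabla\chi|+\chi)\,\bigl|[T_s,\theta]u_s\bigr|+\chi|x|\,\bigl|[T_s,|\cdot|^{-1}]u_s\bigr|\Bigr\}dx .
\]

Apply \eqref{eq:avg} with $A=\operatorname{supp}\chi$ and $r=s\lambda\le R$. Each center $x_0$ satisfies $3R\le|x_0|\le r_0$, so $|x|\asymp|x_0|$ on $B(x_0,2r)$. By Lemma~\ref{lem:local}(b), the means of the two commutators over $B(x_0,r)$ are at most $Cr/|x_0|$ and $Cr/|x_0|^2$ respectively. Moreover $|\nabla\chi|\le1/R$, and $\nabla\chi$ vanishes on $B(x_0,r)$ unless $x_0\in[Z_k]_{6R}$. Using Lemma~\ref{lem:osc}(a) and $d\ge2$, we obtain
\[
|\Gamma'(s)|\le C\lambda\left(\frac{|[Z_k]_{6R}|}R+\int_{|x_0|\le r_0}\frac{dx_0}{|x_0|}\right)\le C\lambda r_0^{d-1}.
\]
Integration over $0<s\le\tau$ proves the lemma. \qed

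\section{Proof of Lemma~\ref{lem:period}}\label{app:period}

The random variable $\varrho$ is bounded and has a bounded density. Define
\[
\Psi(A)\equiv\mathbb E\cos(A/\varrho),\qquad J(A)\equiv\int_0^A\Psi=\mathbb E[\varrho\sin(A/\varrho)].
\]
The function $\Psi$ is the real part of a characteristic function, so it is uniformly continuous. Since $J$ is bounded and $J'(0)=1$, the function $J(A)-A/2$ attains a positive maximum over $[0,\infty)$ at some $A_0>0$. Hence, for some $\gamma>0$,
\begin{equation}\label{eq:A0}
\frac{J(A_0)}{A_0}=\frac12+2\gamma,\qquad \frac1h\int_{A_0}^{A_0+h}\Psi\le\frac12\quad\text{for all }h>0 .
\end{equation}
Now put $A=tbM/2$. Below, $o(1)$ denotes a quantity that tends to zero with $\epsilon_0$, uniformly in all admissible parameters.

Write $\rho=\varrho/M$ and $U(x)=\sqrt{x^2+\rho^2}$. Integrate over the period $[-b/2,b/2+z]$. For $|x|\le b/2$, both points $x\pm z/2$ lie in $[-a/2,a/2]$. For $x=a/2+s$ with $|s|\le z/2$, we have $u(x\pm z/2)=U(s\mp b/2)$. Thus $Q=Q_1+Q_2-Q_3$, where
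\begin{align*}
Q_1&=\mathbb E\int_{-b/2}^{b/2}\left[\cos\frac{U(x+z/2)-U(x-z/2)}\tau-\cos(tU'(x))\right]dx,\\
Q_2&=\mathbb E\int_{-z/2}^{z/2}\cos\frac{U(s+b/2)-U(s-b/2)}\tau\,ds,\\
Q_3&=2\,\mathbb E\int_{b/2}^{a/2}\cos(tU'(x))\,dx .
\end{align*}

\emph{The term $Q_1$.} On $[-a/2,a/2]$ we have $|U'''|=3\rho^2|x|/U^5\le3a/(2U^3)$. We claim that the two phases in $Q_1$ differ by at most $2tz^2a/U(x)^3$. If $U(x)\ge z$, then $U\ge U(x)/2$ on $[x-z/2,x+z/2]$, and the claim follows from the Taylor bound $tz^2\sup|U'''|/24$. If $U(x)<z$, it follows from the trivial bound $2t$ and $z<a$. Since $|\cos\alpha-\cos\alpha'|\le\sqrt{2|\alpha-\alpha'|}$ and $\rho$ has density at most $CM$,
\[
|Q_1|\le CzM\sqrt{ta}\int_{-b/2}^{b/2}\int_0^\infty\frac{d\rho\,dx}{(x^2+\rho^2)^{3/4}}\le CzM\sqrt{tab}=Cz\sqrt{2A\,aM}=z\,o(1).
\]

\emph{The term $Q_2$.} Put $s=vz/2$ and $U_\pm=U(s\pm b/2)$. Since $U_+^2-U_-^2=2sb$,
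\[
Q_2=z\int_0^1\mathbb E\cos\frac{2vA}{M(U_++U_-)}\,dv,\qquad 2\varrho\le M(U_++U_-)\le2\varrho+aM .
\]
Dominated convergence and \eqref{eq:A0} give
\[
Q_2=z\left(\int_0^1\Psi(vA_0)\,dv+o(1)\right)=z\left(\frac12+2\gamma+o(1)\right).
\]

\emph{The term $Q_3$.} As $\alpha\to0$, the density of $\sqrt{\varrho^2+\alpha^2}$ converges in $L^1$ to that of $\varrho$. For a continuous density with compact support in $(0,\infty)$, this follows from the change of variables formula. The general case follows by approximation, because taking image measures does not increase total variation. Since $tU'(x)=tMx/\sqrt{\varrho^2+(Mx)^2}$ and $Mx\le\epsilon_0$, we get $\mathbb E\cos(tU'(x))=\Psi(tMx)+o(1)$. With $h=tzM/2$, the uniform continuity of $\Psi$ and \eqref{eq:A0} give
\[
\frac{Q_3}z=\frac1h\int_A^{A+h}\Psi+o(1)=\frac1h\int_{A_0}^{A_0+h}\Psi+o(1)\le\frac12+o(1).
\]

Altogether $Q\ge z(2\gamma-o(1))$, and a small enough $\epsilon_0<A_0$ proves the lemma. \qed

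\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

The function $H(\xi)\equiv f(\xi)-f(\xi/|\xi|)$ is bounded by $2$ and vanishes on the sphere. We must bound $\int H\,d\mu_\tau$. Since $W$ is a Schwartz function and $\Lambda\le\lambda$,
\[
|G^{(j)}(v)|\le\frac{C\lambda^j}{1+\Lambda|v|},\qquad j\le3 .
\]
Hence $P(\xi)\equiv\xi\cdot\nabla f(\xi)=\xi_1G'(\xi_1)$ belongs to $(C\lambda/\Lambda)\G_\lambda$. Integrating along a ray gives
\[
H(\xi)=\log|\xi|\int_0^1P(|\xi|^{s-1}\xi)\,ds .
\]
Take $\delta=\sqrt\Lambda/\lambda\in[1/\lambda,1/2]$. Then $\eta_\delta\log|\xi|\in C\delta\G_\lambda$, and the product and chain rules give $\eta_\delta H\in(C\delta\lambda/\Lambda)\G_\lambda$. This function has compact support and integral zero against $\nu$. By Theorem~\ref{thm:upper}(a) and \eqref{eq:circle},
\[
\left|\int H\,d\mu_\tau\right|\le\frac{C\delta\lambda}\Lambda\E_\lambda+C\E_{1/\delta}\le C\left(\frac{\delta\lambda}\Lambda+\frac1{\delta\lambda}\right)\E_\lambda\le C\Lambda^{-1/2}\E_\lambda .
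\]
The second inequality holds because $\E_\lambda/\lambda$ is nondecreasing in $\lambda$. \qed

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Write $T=T_\tau$ and $R=\tau\lambda$. We may assume $R\le1$. Let $\tilde\phi$ be the $\Z^d$-periodic extension of $\phi$ from $[0,1)^d$, and define
\[
\Sigma(s)\equiv\frac1N\sum_{x\in\X}\overline{\tilde\phi(x+s)}\,T\tilde\phi(x+s),\qquad s\in[-\tau/2,\tau/2]^d .
\]
The discrete Plancherel identity gives $\Sigma(0)=\int f\,d\mu^N$. The mean of $\Sigma(s)$ over $s$ is $\int_\Omega\bar\phi\,T\tilde\phi\,dx$. Inside $\Omega$, the function $T(\tilde\phi-\phi)$ vanishes except within $R$ of $\partial\Omega$. By \eqref{eq:avg} and Lemma~\ref{lem:local}(a), the mean of $\Sigma$ thus differs from $\int f\,d\mu_\tau$ by at most $CR$. It remains to show that $|\Sigma(s)-\Sigma(0)|\le CRK^{1/d}$.

Let $v(x)=\tilde\phi(x+s)/\tilde\phi(x)$. Since $|v|=1$,
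\[
\Sigma(s)-\Sigma(0)=\frac1N\sum_{x\in\X}\overline{v(x)\tilde\phi(x)}\ [T,v]\tilde\phi(x).
\]
On the infinite lattice $\X+\Z^d$, the operator $T$ is an $\ell^2$ contraction that only couples points at distance at most $R$. The proof of Lemma~\ref{lem:local}(a),(b) therefore applies to means over the lattice points of a ball centered at a lattice point. Averaging over the centers and using periodicity,
\[
|\Sigma(s)-\Sigma(0)|\le\frac CN\sum_{x_0\in\X}\ \sup_{B(x_0,2R)}|v-v(x_0)| .
\]
Put $r=(2+\sqrt d)R$. The centers within $r$ of $\partial\Omega$ contribute at most $CR$. At any other center, let $p$ be a value of $\nabla S$ in $B(x_0,r)$. The function $S(x)-p\cdot x$ is $O_r(x_0)$-Lipschitz on that ball, so the supremum is at most $2|s|O_r(x_0)/\tau\le\sqrt d\,O_r(x_0)$. Finally, $O_r(x_0)\le O_{2r}(x)$ for every $x$ in the pixel of $x_0$. By Lemma~\ref{lem:osc}(c), these centers contribute at most $C\int_\Omega O_{2r}\,dx\le CRK^{1/d}$. \qed

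\begin{thebibliography}{99}

\bibitem{Bo} R.~P. Boas, \emph{Entire Functions}, Academic Press, New York, 1954.

\bibitem{CS} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, Boston, 2004.

\bibitem{CDM} G. Carlier, A. Delalande and Q. M\'erigot, \emph{Quantitative stability of the pushforward operation by an optimal transport map}, arXiv:2401.01088.

\bibitem{DT} N. Dalal and B. Triggs, \emph{Histograms of oriented gradients for human detection}, in Proc. IEEE CVPR, 2005, pp.~886--893.

\bibitem{GR} K.~S. Gurumoorthy and A. Rangarajan, \emph{Distance transform gradient density estimation using the stationary phase approximation}, arXiv:1104.3621.

\bibitem{GR2} K.~S. Gurumoorthy and A. Rangarajan, \emph{Error bounds for gradient density estimation computed from a finite sample set using the method of stationary phase}, arXiv:1404.1147.

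\bibitem{GRB} K.~S. Gurumoorthy, A. Rangarajan and A. Banerjee, \emph{An application of the stationary phase method for estimating probability densities of function derivatives}, arXiv:1108.1783.

\bibitem{GRC} K.~S. Gurumoorthy, A. Rangarajan and J. Corring, \emph{Gradient density estimation in arbitrary finite dimensions using the method of stationary phase}, arXiv:1211.3038.

\bibitem{LP} P.-L. Lions and T. Paul, \emph{Sur les mesures de Wigner}, Rev. Mat. Iberoamericana, 9 (1993), pp.~553--618.

\bibitem{PZ} T. Paul and L. Zanelli, \emph{On the dynamics of WKB wave functions whose phase are weak KAM solutions of H-J equation}, arXiv:1309.7364.

\bibitem{Ra} Lord Rayleigh, \emph{On copying diffraction-gratings, and on some phenomena connected therewith}, Phil. Mag., 11 (1881), pp.~196--205.

\bibitem{We} R.~F. Werner, \emph{The classical limit of quantum theory}, arXiv:quant-ph/9504016.

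\end{thebibliography}

\end{document}
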